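# The Oracle Complexity of Nonconvex Composite Quadratic Finite Sums in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many component gradients are needed to find an $\epsilon$-stationary point (squared residual at most $\epsilon$) of $\frac1n\sum_{i=1}^n f_i+g$ on $\mathbb R^d$. Here the $f_i$ are possibly nonconvex quadratics with Hessian norm at most $L$, the function $g$ is convex and known, and the initial gap is at most $\Delta$. Variance reduction uses $O(n+\sqrt nL\Delta/\epsilon)$ gradients, and reading all the Hessians uses $n(d+1)$. We prove that, for the worst $g$, the cheaper of these two methods is optimal up to a polylogarithmic factor in every dimension. Specifically, for all $n,d\ge1$ and $L\Delta/\epsilon\ge8$, every randomized algorithm needs
$$\Omega\Big(n+\min\Big\{\frac{\sqrt n\,L\Delta}{\epsilon},\ \frac{nd}{\log^{10}(3nd)}\Big\}\Big)$$
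gradients. The hard $g$ is the indicator of a polytope whose description is exponentially long. The algorithm receives this description, and all computation is free. Moreover, the bound extends to oracles that evaluate a component at several points at once, and it applies to stochastic ADMM. The proof stores a long chain of hidden vectors in a few shared blocks of coordinates, and uses a hierarchy of checkpoints to exclude all false stationary points.

## 1 Introduction

Variance reduction is a standard tool for minimizing an average of many functions. For example, SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) correct each sampled gradient with older information. Huang et al. (2016) brought these estimators into the alternating direction method of multipliers (ADMM) for nonconvex problems with a nonsmooth term. They studied $O(1/\epsilon)$ iteration bounds, where $\epsilon$ bounds a squared residual, and named further acceleration as future work. We keep their convention for $\epsilon$ throughout.

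Subsequently, recursive estimators (Nguyen et al., 2017; Fang et al., 2018) reduced the number of component gradients to $O(n+\sqrt n/\epsilon)$. This rate is available for proximal methods (Wang et al., 2019; Pham et al., 2020) and for ADMM (Huang et al., 2019).

So far, this rate has been shown to be optimal by letting the dimension grow as needed. Carmon et al. (2020) treated a single function, and Fang et al. (2018) and Zhou and Gu (2019) treated finite sums. Recently, Peng et al. (2026) proved the bound $\Omega(n+\sqrt nL\Delta/\epsilon)$ for arbitrary randomized algorithms and individually smooth components. They list lower bounds in a fixed dimension as an open direction. Without constraints, a Lipschitz Hessian improves the dependence on the accuracy to $\epsilon^{-7/8}$ (Li and Lin, 2022), and matching lower bounds are now known (Zhang et al., 2026; Zhou, 2026). With constraints, the preprint arXiv:2612.32206 establishes a barrier of order $1/\epsilon$ despite higher-order smoothness. Thus the fact that constraints obstruct acceleration in unrestricted dimension is not our contribution.

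However, the dimension is often modest, and then an algorithm can try to learn the curvature. The data sets of Huang et al. (2016) have at most 784 features and up to 1,100,000 samples. For unconstrained problems with a Lipschitz Hessian, a quasi-Newton method beats the dimension-free rate when $d$ is small (Jiang et al., 2025). Lower bounds in a given dimension are much harder to obtain; see Vavasis (1993) and Bubeck and Mikulincer (2020).

The cleanest test of whether learning the curvature helps is the quadratic case, where the curvature never changes. For one unconstrained quadratic that is bounded below, Krylov methods use $O(\min\{\sqrt{L\Delta/\epsilon},d\})$ gradients (Nemirovski, 1992). Braverman et al. (2020) showed that order $d$ gradients are necessary at polynomially high accuracy. To the best of our knowledge, the corresponding question with a nonsmooth term is open, even for $n=1$.

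In this paper, therefore, we consider the problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where each $f_i$ is an unknown quadratic and $g$ is a known convex function. In ADMM form, this is the minimization of $f(x)+g(y)$ subject to $x-y=0$. Our contributions are as follows.

1) We determine the worst-case gradient complexity of (1) for all $n$ and $d$, up to a factor $\log^{10}(3nd)$, whenever $L\Delta/\epsilon\ge8$ (Theorem 8 and Table 1). In particular, once $L\Delta/\epsilon\ge\sqrt n\,d$, finding an approximate stationary point is nearly as expensive as reading all $n$ Hessians.

2) We show that variance reduction is optimal up to a constant factor already in dimension $\frac{L\Delta}{\sqrt n\epsilon}\log^{10}(3nd)$. Up to the logarithm, this dimension is the smallest possible.

3) We extend the result to calls that evaluate one component at $q$ points, and we derive gradient and iteration lower bounds for stochastic ADMM.

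**Table 1.** Numbers of component gradients. The notation $\widetilde\Theta$ hides a power of $\log(3nd)$.

| Components | Nonsmooth term | Dimension | Complexity |
|---|---|---|---|
| one quadratic | none | every $d$ | $O(\min\{\sqrt{L\Delta/\epsilon},d\})$ (Nemirovski, 1992) |
| $n$ smooth, $n$ large | none | unrestricted | $\Theta(n+\sqrt nL\Delta/\epsilon)$ (Peng et al., 2026) |
| one quadratic | worst convex $g$ | every $d$ | $\widetilde\Theta(\min\{L\Delta/\epsilon,d\})$ (Theorem 8) |
| $n$ quadratics | worst convex $g$ | every $d$ | $\widetilde\Theta(n+\min\{\sqrt nL\Delta/\epsilon,nd\})$ (Theorem 8) |

The lower bounds concern oracle calls and the worst convex $g$. We do not claim them for a prescribed regularizer such as the $\ell_1$ norm, and we have not optimized the constants or the power of the logarithm.

Several ingredients come from earlier work. Hiding vectors in a Gaussian matrix, and controlling adaptive queries by truncated likelihood ratios, follows Simchowitz et al. (2018). Giving each component a signal of relative strength $n^{-1/2}$ is the principle of Peng et al. (2026). Storing many vectors in one matrix goes back to Hopfield (1982). Logarithmically many checkpoints appear in reversible computation (Bennett, 1989) and in hardness proofs for total search problems (Bitansky et al., 2015; Hubáček and Yogev, 2017). The new step is to realize such checkpoints in a quadratic program with bounded Hessian, a single approximate stationary point, and an objective gap proportional to the length of the chain.

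### 1.1 Organization

Section 2 describes the two methods and constructs the hard problems. Section 3 analyzes the complexity. Section 4 concludes. All proofs are in the Appendices.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The normal cone of a convex set $\mathcal P$ at $z$ is $N_{\mathcal P}(z)$. The indicator of a statement is $\mathbf 1[\cdot]$. Intervals such as $(a,b]$ consist of integers, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Methods and Hard Problems for Quadratic Finite Sums

In this section, we first recall the two methods. Then we build a family of problems on which neither can be substantially improved.

### 2.1 Two Methods

An *oracle call of width $q$* selects an index $i$ and at most $q$ points of $\mathbb R^d$, and returns $f_i$ and $\nabla f_i$ at these points. The usual incremental oracle has $q=1$. Hessian–vector products are covered, since for a quadratic they are differences of gradients.

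The first method queries every component at $0$ and at the $d$ coordinate vectors. This determines $f$, so no further calls are needed. The second method is Algorithm 1, which is the proximal SpiderBoost method of Wang et al. (2019).

> **Algorithm 1** (Proximal method with a recursive gradient estimator)
>
> **Input:** $x^0$, $L$, the number of iterations $J$, and $N=\lceil\sqrt n\rceil$.
>
> For $t=0,1,\dots,J-1$:
> 1. If $N$ divides $t$, set $\hat\nabla_t=\nabla f(x^t)$. Otherwise draw $N$ independent uniform indices and set $\hat\nabla_t=\hat\nabla_{t-1}+\frac1N\sum_i\big(\nabla f_i(x^t)-\nabla f_i(x^{t-1})\big)$, where the sum runs over these indices.
> 2. Set $x^{t+1}=\arg\min_x\ g(x)+\langle\hat\nabla_t,x\rangle+L\|x-x^t\|^2$.
>
> **Output:** a uniformly random element of $x^1,\dots,x^J$.

### 2.2 Levels and Stacks

A hard problem hides unit vectors $k_1,\dots,k_T$, called *keys*. The Hessian links each key to the next one, and the only stationary point displays $k_T$.

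Two requirements compete. Our information bound needs each key to live in a space of dimension larger than $T$. To keep $d$ close to $T$, the keys must share coordinates, so a point can hold only a few of them. On the other hand, the objective should decrease by about one unit per key. With a bounded Hessian, a key held at unit norm can certify only a bounded decrease.

We reconcile the two by giving the keys levels. A key of level $\ell$ is held at norm $2^{\ell/2}$ and certifies about $2^\ell$ steps.

Fix an integer $h\ge1$. Define words by concatenation:
$$\mathsf W_0=(0),\qquad \mathsf W_\ell=(\ell)\,\mathsf W_{\ell-1}\,(\ell)\,\mathsf W_{\ell-1}\,(\ell).$$
For example, $\mathsf W_2=2\,10101\,2\,10101\,2$. The word $\mathsf W_h$ has length $T=4\cdot2^h-3$. Its $b$-th letter $\ell(b)$ is the *level* of position $b$. For $0\le a\le T$, the *stack* of $a$ is
$$S(a)=\{b\in[1,a]:\ \ell(b')<\ell(b)\text{ for all }b'\in(b,a]\}.$$
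It lists the checkpoints that certify step $a$. We also put
$$\kappa_\ell=\frac{2^\ell}{(\ell+1)^2},\qquad\kappa(b)=\kappa_{\ell(b)},\qquad\kappa(T+1)=0.$$

**Lemma 1.** *The following statements hold.*

*(a) Consecutive positions have levels that differ by one. Positions $1$ and $T$ have level $h$, and $2^h$ positions have level $0$. A stack contains at most one position of each level, and $a\in S(a)$ for $a\ge1$.*

*(b) Let $a<a'$. Then $S(a')\cap[1,a]\subseteq S(a)$. Suppose also that all positions in $(a,a']$ have level at most $\ell$. Then at most three of them have level $\ell$, we have $\sum_{b\in(a,a']}\kappa(b)\le5\cdot2^\ell$, and $S(a)$ and $S(a')$ have the same elements of level above $\ell$.*

*(c) If $b\in S(a)$, there is $a'<b$ such that $S(a')\subseteq S(a)\setminus\{b\}$ and all positions in $(a',a]$ have level at most $\ell(b)$.*

Lemma 1 is proved in Appendix A.

### 2.3 Keys and Hessians

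Let $D$ be an integer and let $c_0>0$ be a small absolute constant. Put
$$s_\ell=\frac{c_0D}{(\ell+1)^8},\qquad s(b)=s_{\ell(b)}.$$
Each position $b$ has a public *codebook* $\mathcal C_b$, which is a list of unit vectors in $\{\pm D^{-1/2}\}^D$. The list $\mathcal C_1$ has one entry, and $\mathcal C_b$ has $\lceil e^{s(b)}\rceil$ entries for $b\ge2$. Entries are called *codewords*, and they are distinguished by their places in the lists.

The keys $k_b\in\mathcal C_b$ are drawn independently and uniformly. Let $Z=[k_1,\dots,k_T]$, and let $K\in\mathbb R^{T\times T}$ have entries $K_{bb'}=\mathbf 1[|b-b'|\le1]$. Independently, draw $D\times D$ matrices $G_1,\dots,G_n$ with independent standard Gaussian entries. With $\nu=1000$, define
$$M_i=ZKZ^\top+\nu\sqrt{\frac nD}\;\frac{G_i+G_i^\top}2,\qquad M=\frac1n\sum_{i=1}^nM_i.\tag{2}$$

We call a draw *good* if $\|M_i\|\le C\sqrt n$ for all $i$, and
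$$\Big|k^\top Mk'-K_{bb'}\mathbf 1[k=k_b,\ k'=k_{b'}]\Big|\le\frac{10^{-7}}{(\ell(b)+1)^4}\tag{3}$$
for all $k\in\mathcal C_b$ and $k'\in\mathcal C_{b'}$ with $|\ell(b)-\ell(b')|\le1$.

**Lemma 2.** *There are absolute constants $c_0\in(0,1/2)$ and $C_0$ with the following property. Suppose that*
$$D\ge C_0\big(q(h+1)^92^h+\log n\big).\tag{4}$$
*Then $s_h\ge4q(h+1)2^h$ and $2Te^{-s_h/32}\le1/10$, and the codebooks can be chosen so that:*

*(a) a draw is good with probability at least $9/10$;*

*(b) for every $b\ge2$ and every symmetric $\Pi$ with $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le s(b)/4$,*
$$\mathbb P\big(D\,k_b^\top\Pi k_b>s(b)\big)\le2e^{-s(b)/8}.$$

Lemma 2 is proved in Appendix B. Part (a) says that the codebooks are small enough for the noise to be negligible on codewords. Part (b) says that they are large enough for a key to look like a uniformly random sign vector. From now on, we assume (4) and fix such codebooks.

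### 2.4 The Polytope and the Objective

We describe a feasible point by a mass $\mu_k\ge0$ on each codeword and a probability vector $\pi=(\pi_0,\dots,\pi_T)$. The vector $\pi$ states which step has been reached. With $m_b=\sum_{k\in\mathcal C_b}\mu_k$, we require
$$m_b\le1\quad(1\le b\le T),\qquad\sum_{b:\,\ell(b)=\ell}m_b\le200(\ell+1)^2\quad(0\le\ell\le h).\tag{5}$$

For $0\le a\le T$, define $p^a\in\mathbb R^T$ and $\beta_a\in\mathbb R$ by
$$p^a_b=25\cdot2^{\ell(b)}\mathbf 1[b\in S(a)]+\kappa(b)\mathbf 1[b=a+1],\qquad\beta_a=25\sum_{b\in S(a)}2^{\ell(b)}-2\sum_{b\le a}\kappa(b).$$
With $m_{T+1}=0$, the *reward* of step $a$ is
$$U_a=\langle p^a,m\rangle-\beta_a=2\sum_{b\le a}\kappa(b)+\kappa(a+1)m_{a+1}-25\sum_{b\in S(a)}2^{\ell(b)}(1-m_b).\tag{6}$$
It pays for progress, pays a little for mass on the next position, and charges for missing checkpoints.

Put $p=\sum_a\pi_ap^a$ and $\delta=1/(1+2\max_a|\beta_a|)$. We map $(\mu,\pi)$ linearly to the point $z=(\xi_0,\dots,\xi_h,u,v,w)\in\mathbb R^{(h+1)D+2T+1}$ given by
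$$\xi_\ell=2^{\ell/2}\sum_{b:\,\ell(b)=\ell}\ \sum_{k\in\mathcal C_b}\mu_kk,\qquad u_b=2^{\ell(b)/2}m_b,\qquad v_b=2^{-\ell(b)/2}p_b,\qquad w=\delta\sum_a\pi_a\beta_a.$$
Let $\mathcal P$ be the image of all feasible $(\mu,\pi)$. It is a polytope, and it does not depend on which codewords are the keys. Let $z^0$ be the image of $\mu=0$, $\pi_0=1$.

Finally, the components are
$$Q_i(z)=39\Big(u^\top Ku-\sum_{|\ell-\ell'|\le1}\xi_\ell^\top M_i\xi_{\ell'}\Big)-u^\top v+\frac14\sum_b\kappa(b)2^{-\ell(b)/2}u_b+\frac w\delta,\tag{7}$$
and $Q=\frac1n\sum_iQ_i$. On $\mathcal P$, the last three terms equal $\frac14\sum_b\kappa(b)m_b-\sum_a\pi_aU_a$. Up to the error in (3), the first term of $Q$ vanishes when all mass lies on keys, and it penalizes mass on other codewords.

## 3 Complexity Analysis

In this section, we determine the complexity of problem (1). We use the following assumptions.

**Assumption 1.** Each $f_i$ is a polynomial of degree at most two with $\|\nabla^2f_i\|\le L$.

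**Assumption 2.** The function $g$ is proper, closed and convex. The algorithm knows $g$ and a point $x^0\in\operatorname{dom}g$.

**Assumption 3.** $F(x^0)-\inf F\le\Delta$.

Assumption 3 replaces separate lower bounds on $f$ and $g$, since a nonconvex quadratic is unbounded below on $\mathbb R^d$.

An algorithm knows $n,d,q,L,\Delta$ and $\epsilon$. It chooses its calls and its output as arbitrary measurable functions of a random seed and the earlier replies. It may query outside $\operatorname{dom}g$. Its *budget* is a fixed upper bound on its number of calls.

**Definition 3.** A point $\hat x$ is an *$\epsilon$-stationary point* of (1) if some $x\in\operatorname{dom}g$ satisfies
$$L^2\|\hat x-x\|^2\le\epsilon,\qquad\operatorname{dist}\big(0,\nabla f(x)+\partial g(x)\big)^2\le\epsilon.$$

Allowing $x\ne\hat x$ only strengthens the lower bound. For example, a point is $\epsilon$-stationary if its proximal gradient mapping with step $1/L$ has squared norm at most $\epsilon/4$.

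The analysis proceeds in four steps.

- First, we record the cost of the two methods.
- Second, we show that a good draw has a single approximate stationary point, which displays $k_T$.
- Third, we show that finding $k_T$ takes order $n2^h$ calls.
- Finally, we rescale and choose $h$ as large as the gap and the dimension permit.

### 3.1 Complexity of the Two Methods

**Lemma 4.** *Under Assumptions 1–3, Algorithm 1 with $J=\lceil120L\Delta/\epsilon\rceil$ returns an $\epsilon$-stationary point with probability at least $2/3$, using $O(n+\sqrt nL\Delta/\epsilon)$ calls of width one. An $\epsilon$-stationary point can also be found with $n\lceil(d+1)/q\rceil$ calls of width $q$.*

The first statement is known (Wang et al., 2019; Pham et al., 2020). Appendix C gives the short proof for Definition 3.

### 3.2 Stationary Points of the Hard Problems

**Lemma 5.** *There is an absolute constant $C_1\ge1$ such that every good draw satisfies*
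$$\|\nabla^2Q_i\|\le C_1\sqrt n\quad(1\le i\le n),\qquad Q(z^0)-\min_{\mathcal P}Q\le21\cdot2^h.$$

Lemma 5 is proved in Appendix D. It shows that the checkpoints cost only a constant factor: the gap is $O(T)$.

**Lemma 6.** *Let $r_0=1/5000$, and consider a good draw. If $z\in\mathcal P$ satisfies $\operatorname{dist}(0,\nabla Q(z)+N_{\mathcal P}(z))\le r_0$, then $z$ is the image of $\pi_T=1$, $\mu_{k_T}=1$, with all other masses zero. In particular, $\xi_h=2^{h/2}k_T$.*

Lemma 6 is proved in Appendix E. It excludes approximate saddle points as well as false local minima. Hence an algorithm gains nothing by combining keys that it has already found.

### 3.3 Cost of Finding the Last Key

**Lemma 7.** *Suppose that an algorithm knows the codebooks, makes at most $c_0n2^h$ calls of width $q$ to $Q_1,\dots,Q_n$, and outputs a unit vector $\hat k\in\mathbb R^D$. Then, over the draw and the seed,*
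$$\mathbb P\big(\langle\hat k,k_T\rangle^2\ge1/2\big)\le1/10.$$

Lemma 7 is proved in Appendix F. Condition (4) depends on $n$ only through $\log n$, although the number of calls is proportional to $n$. This is what produces the product $nd$ in the main theorem.

### 3.4 The Complexity in Every Dimension

**Theorem 8.** *There are absolute constants $c,C>0$ such that the following holds for all integers $n,d,q\ge1$ and all $L,\Delta,\epsilon>0$ with $L\Delta/\epsilon\ge8$. All calls have width $q$.*

*(a) For every $g$ and $x^0$, there is an algorithm with budget at most*
$$C\Big(n+\min\Big\{\frac{\sqrt n\,L\Delta}\epsilon,\ \frac{nd}q\Big\}\Big)$$
*that finds an $\epsilon$-stationary point with probability at least $2/3$ on every problem satisfying Assumptions 1–3.*

*(b) There are a polytope in $\mathbb R^d$ and a point $x^0$ in it, depending only on the above parameters, with the following property. Let $g$ be the indicator function of the polytope. Every algorithm that finds an $\epsilon$-stationary point with probability at least $2/3$, for all $f_1,\dots,f_n$ satisfying Assumptions 1 and 3, has budget at least*
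$$c\Big(n+\min\Big\{\frac{\sqrt n\,L\Delta}\epsilon,\ \frac{nd}{q\log^{10}(3nd)}\Big\}\Big).\tag{8}$$

Theorem 8 is proved in Appendix G. It shows that the worst-case complexity has essentially two regimes, with no intermediate range in which partial knowledge of the Hessians gives a polynomial saving.

For example, take $n=q=1$ and $L\Delta/\epsilon=d$. Then nearly $d$ gradients are necessary. Thus no method for (1) has complexity $O(d^{a}(L\Delta/\epsilon)^{b})$ with $a,b\ge0$ and $a+b<1$, even after allowing logarithmic factors. Without $g$, order $\sqrt d$ gradients suffice for the same parameters.

Next, we state the consequence for stochastic ADMM. For the constraint $x-y=0$, the criterion of Huang et al. (2016) asks for a random triple $(x,y,\lambda)$ with
$$\mathbb E\|\nabla f(x)-\lambda\|^2\le\epsilon,\qquad\mathbb E\operatorname{dist}(-\lambda,\partial g(y))^2\le\epsilon,\qquad\mathbb E\|x-y\|^2\le\epsilon.\tag{9}$$

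**Corollary 9.** *Put $\epsilon'=9(2+L^2)\epsilon$, and suppose that $L\Delta/\epsilon'\ge8$. Consider a method that attains (9) on all problems in $\mathbb R^d$ satisfying Assumptions 1–3.*

*(a) Its worst-case budget is at least (8), with $\epsilon'$ in place of $\epsilon$.*

*(b) Suppose that each iteration selects at most $q$ points and evaluates any number of components at them. Then its worst-case number of iterations is at least*
$$c\min\Big\{\frac{L\Delta}{\epsilon'},\ \frac d{q\log^{10}(3d)}\Big\}.$$

Corollary 9 is proved in Appendix H. For fixed $L$, $\Delta$ and $q$, part (b) shows that order $1/\epsilon$ iterations are necessary already in dimension nearly linear in $1/\epsilon$. This holds whatever the mini-batch size, momentum or preconditioner.

## 4 Conclusions

We determined the worst-case oracle complexity of nonconvex quadratic finite sums with a known convex term in every dimension, up to a polylogarithmic factor. The cheaper of variance reduction and reading all the Hessians is nearly optimal.

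Two questions remain open. The first is whether the logarithmic factor can be removed. The second is whether the same dependence on the dimension holds for a polytope with a short description, or for a prescribed regularizer such as the graph-guided fused lasso.

## Appendix A. Proof of Lemma 1

Part (a) follows by induction on $h$ and from the definition of $S(a)$.

The first claim of (b) is also immediate from that definition. By induction, every maximal interval of positions with levels at most $\ell\le h$ is a copy of $\mathsf W_\ell$. This word contains at most $3\cdot2^{\ell-j}$ letters equal to $j$. Hence
$$\sum_{b\in(a,a']}\kappa(b)\le3\cdot2^\ell\sum_{j\ge0}(j+1)^{-2}\le5\cdot2^\ell.$$
An element of $S(a)$ of level above $\ell$ remains in $S(a')$. Conversely, an element of $S(a')$ of level above $\ell$ is at most $a$, so it lies in $S(a)$.

For (c), let $a'$ be the last position before $b$ with level above $\ell(b)$, or $0$ if there is none. Since $b\in S(a)$, all positions in $(a',a]$ have level at most $\ell(b)$. Every element of $S(a')$ is smaller than $b$ and has level above $\ell(b)$. By (b), it belongs to $S(a)$. ∎

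## Appendix B. Proof of Lemma 2

We choose $c_0$ first and then $C_0$. By (4), we have $s_h\ge c_0C_0q(h+1)2^h$. Also $D\ge2^h$, so $s_h\ge c_0D/(1+\log_2D)^8$. For large $C_0$, the number $s_h$ therefore exceeds any prescribed multiple of $q(h+1)T+\log D$. This gives the two numerical claims, and it makes all the union bounds below as small as we wish.

Draw all codewords independently and uniformly from $\{\pm D^{-1/2}\}^D$. For such a vector $k$, a standard Gaussian vector $\gamma$, and $0\preceq\Pi\preceq I$, we have
$$\mathbb E\,e^{Dk^\top\Pi k/4}=\mathbb E\,e^{\sqrt{D/2}\,\langle\Pi^{1/2}\gamma,k\rangle}\le\mathbb E\,e^{\gamma^\top\Pi\gamma/4}=\det(I-\Pi/2)^{-1/2}\le e^{\operatorname{tr}\Pi/2}.\tag{10}$$

**Property (b).** Put $s=s(b)$. If $\operatorname{tr}\Pi\le s/4$, then (10) shows that the set $\{k:Dk^\top\Pi k>s\}$ has probability at most $e^{-s/8}$.

These sets are half-spaces in the variable $kk^\top$, so their VC dimension is at most $D^2+1$. We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Chapters 12–13). For $N$ independent samples and a class of VC dimension $V$, it bounds the probability that some empirical frequency deviates by more than $t$ by $8(N+1)^Ve^{-Nt^2/32}$.

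For $N=\lceil e^s\rceil$ and $t=e^{-s/8}$, this bound is at most $e^{-s}$. Thus (b) holds for all positions with probability at least $0.99$.

**Norms.** An $m\times m'$ matrix of independent signs or standard Gaussians has norm at most $C(\sqrt m+\sqrt{m'}+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Since $T\le D$, we obtain $\|Z\|\le C$ and $\max_i\|G_i\|\le C\sqrt D$ with probability at least $1-2(n+1)e^{-D}$. As $\|K\|\le3$, it follows that $\|M_i\|\le C\sqrt n$.

**Interference between keys.** For a codeword $k\in\mathcal C_b$ of level $\ell$, put
$$e(k)=Z^\top k-\mathbf 1[k=k_b]\,\mathbf e_b,$$
where $\mathbf e_b$ is the $b$-th coordinate vector. Condition on $k$ and on the places of the keys in their lists. The keys other than $k$ are then independent and uniform. Applying (10) to each of them with $\Pi=kk^\top$ gives
$$\mathbb P\big(D\|e(k)\|^2>12s_\ell\big)\le e^{T/2-3s_\ell}.$$
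There are at most $2Te^{s_\ell}$ codewords of level $\ell$. Hence, outside an event of probability at most $(h+1)e^{-s_h}$, all codewords satisfy $\|e(k)\|^2\le12s_\ell/D\le1$. In that case
$$\Big|k^\top ZKZ^\top k'-K_{bb'}\mathbf 1[k=k_b,\ k'=k_{b'}]\Big|\le6\big(\|e(k)\|+\|e(k')\|\big).$$

**Noise.** The matrix $\bar G=n^{-1/2}\sum_iG_i$ has independent standard Gaussian entries, and
$$M-ZKZ^\top=\nu D^{-1/2}(\bar G+\bar G^\top)/2.$$
Fix levels $\ell,\ell'$ and put $s=\max\{s_\ell,s_{\ell'}\}$. There are at most $4T^2e^{2s}$ pairs of codewords of these levels. For each pair, $k^\top(\bar G+\bar G^\top)k'/2$ is a centered Gaussian of variance at most one. Outside an event of probability $8T^2e^{-2s}$, all these variables are at most $\sqrt{8s}$ in absolute value.

If $|\ell-\ell'|\le1$, then $s_{\ell'}\le256s_\ell$. The left side of (3) is therefore at most $C\nu\sqrt{c_0}/(\ell+1)^4$, which proves (3) for small $c_0$.

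Altogether, a draw is good with probability at least $0.99$ when the codebooks are random. By Markov's inequality, the codebooks satisfy (a) with probability at least $0.9$. So some choice satisfies both (a) and (b). ∎

## Appendix C. Proof of Lemma 4

Put $d_t=x^{t+1}-x^t$ and $e_t=\hat\nabla_t-\nabla f(x^t)$. Between full gradient evaluations, $e_t$ is a martingale, and $e_{t+1}-e_t$ has second moment at most $L^2\mathbb E\|d_t\|^2/N$. Hence
$$\sum_{t<J}\mathbb E\|e_t\|^2\le L^2\sum_{t<J}\mathbb E\|d_t\|^2.$$

The subproblem in step 2 is $2L$-strongly convex, and $f$ is $L$-smooth. Therefore
$$F(x^{t+1})\le F(x^t)-\tfrac{3L}2\|d_t\|^2+\|e_t\|\|d_t\|\le F(x^t)-L\|d_t\|^2+\frac{\|e_t\|^2}{2L}.$$
Summing gives $\sum_t\mathbb E\|d_t\|^2\le2\Delta/L$.

The vector $\nabla f(x^{t+1})-\hat\nabla_t-2Ld_t$ belongs to $\nabla f(x^{t+1})+\partial g(x^{t+1})$, and its norm is at most $3L\|d_t\|+\|e_t\|$. So the expected squared residual of the output is at most $40L\Delta/J\le\epsilon/3$. Markov's inequality gives the success probability. The number of calls is at most $n\lceil J/N\rceil+2NJ$.

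For the second statement, read $f$ as in Section 2.1. Then run the same iteration with exact gradients, and return the iterate with the smallest residual. ∎

## Appendix D. Proof of Lemma 5

By (7), we have $\|\nabla^2Q_i\|\le234+234\|M_i\|+1\le C_1\sqrt n$.

Let $z$ be the image of a feasible $(\mu,\pi)$, and write $m_b^*=\mu_{k_b}$. Take $k\in\mathcal C_b$ and put $\ell=\ell(b)$. We expand $\xi_{\ell'}$ in codewords and use (3), (5) and Lemma 1(a). This gives
$$78\cdot2^{\ell/2}\sum_{|\ell'-\ell|\le1}k^\top M\xi_{\ell'}=78\,\mathbf 1[k=k_b]\sum_{|b'-b|\le1}2^{(\ell+\ell(b'))/2}m^*_{b'}+\eta_k,\tag{11}$$
where
$$|\eta_k|\le78\cdot3\sqrt2\cdot2^\ell\cdot800(\ell+1)^2\cdot\frac{10^{-7}}{(\ell+1)^4}\le\frac{\kappa_\ell}{20}.$$

Consequently,
$$Q(z)=39\sum_{|b-b'|\le1}2^{(\ell(b)+\ell(b'))/2}\big(m_bm_{b'}-m_b^*m_{b'}^*\big)-\frac12\sum_k\mu_k\eta_k+\frac14\sum_b\kappa(b)m_b-\sum_a\pi_aU_a.$$
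The first and third terms are nonnegative. By (5), the second is at least $-5\sum_{\ell\le h}2^\ell\ge-10\cdot2^h$. By (6) and Lemma 1(b), we have $U_a\le11\cdot2^h$. Since $Q(z^0)=0$, the gap is at most $21\cdot2^h$. ∎

## Appendix E. Proof of Lemma 6

There is a vector $r$ with $\|r\|\le r_0$ and
$$\langle\nabla Q(z)-r,\ z'-z\rangle\ge0\qquad\text{for all }z'\in\mathcal P.\tag{12}$$
Fix any feasible $(\mu,\pi)$ with image $z$. Write $m_b^*=\mu_{k_b}$ and $\sigma_b=\sum_{a:\,b\in S(a)}\pi_a$. Then
$$p_b=25\cdot2^{\ell(b)}\sigma_b+\kappa(b)\pi_{b-1}.\tag{13}$$
We use the elementary inequality $2^{\ell/2}\le7\kappa_\ell$, valid for all integers $\ell\ge0$.

**Optimality in $\mu$.** For $k\in\mathcal C_b$, define
$$\phi_k=78\sum_{|b'-b|\le1}2^{(\ell(b)+\ell(b'))/2}\big(m_{b'}-\mathbf 1[k=k_b]m^*_{b'}\big)+\frac{\kappa(b)}4-p_b.$$
By (7) and (11), the derivative of $Q$ with respect to $\mu_k$ is $\phi_k-\eta_k$. A unit change of $\mu_k$ moves $z$ by $\sqrt2\cdot2^{\ell(b)/2}\le10\kappa(b)$. Thus (12) gives
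$$\mu_k>0\ \Longrightarrow\ \phi_k\le\kappa(b)/10.\tag{14}$$
In the same way,
$$m_b<1\text{ and the constraint (5) for level }\ell(b)\text{ is slack}\ \Longrightarrow\ \phi_k\ge-\kappa(b)/10.\tag{15}$$

**Optimality in $\pi$.** Let $a\ne a'$, and suppose that all positions in $(\min\{a,a'\},\max\{a,a'\}]$ have level at most $\ell$. By Lemma 1(a) and (b), the vectors $p^a$ and $p^{a'}$ differ only at positions of level at most $\ell+1$. On these positions, each of them contributes to $v$ a vector of norm at most
$$25\sum_{j\le\ell+1}2^{j/2}+2^{(\ell+1)/2}\le125\cdot2^{\ell/2}.$$
Also $\delta|\beta_a-\beta_{a'}|\le1$. Hence moving a unit of probability from $a$ to $a'$ moves $z$ by at most $251\cdot2^{\ell/2}\le1757\kappa_\ell$. The derivative of $Q$ in this direction is $U_a-U_{a'}$. Thus (12) gives
$$\pi_a>0\ \Longrightarrow\ U_{a'}-U_a\le\kappa_\ell/2.\tag{16}$$

**Step 1: claimed checkpoints are present.** We show that $\sigma_b>0$ implies $m_b\ge1/2$. Choose $a$ with $\pi_a>0$ and $b\in S(a)$. Put $\ell=\ell(b)$, and take $a'$ from Lemma 1(c). Since $\kappa(a+1)\le2^{\ell+1}$, formula (6) and Lemma 1(b) give
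$$U_{a'}-U_a\ge25\cdot2^\ell(1-m_b)-10\cdot2^\ell-2\cdot2^\ell.$$
By (16), the left side is at most $2^\ell/2$. Therefore $m_b\ge1/2$.

**Step 2: all mass lies on keys.** Suppose that $k\in\mathcal C_b$, $k\ne k_b$ and $\mu_k>0$. Then $b\ge2$, because $\mathcal C_1$ has one entry.

If $p_b=0$, then $\phi_k\ge\kappa(b)/4$.

If $p_b>0$, then (13) gives $\sigma_b>0$ or $\pi_{b-1}>0$. In the latter case $\sigma_{b-1}>0$, since $b-1\in S(b-1)$. By Step 1, we have $m_b\ge1/2$ or $m_{b-1}\ge1/2$. Hence
$$\phi_k\ge\frac{78}{2\sqrt2}\,2^{\ell(b)}+\frac{\kappa(b)}4-26\cdot2^{\ell(b)}\ge\frac{\kappa(b)}4.$$

Both cases contradict (14). Thus $m_b=m_b^*$ for all $b$, and $\phi_{k_b}=\kappa(b)/4-p_b$.

**Step 3: the level constraints are slack.** By (14),
$$m_b>0\ \Longrightarrow\ p_b\ge0.15\,\kappa(b).\tag{17}$$
A stack contains at most one position of level $\ell$. So (13) gives
$$\sum_{b:\,\ell(b)=\ell}p_b\le26\cdot2^\ell=26(\ell+1)^2\kappa_\ell.$$
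Hence at most $174(\ell+1)^2$ positions of level $\ell$ have positive mass, and every level constraint in (5) is slack. Now (15) gives
$$m_b<1\ \Longrightarrow\ p_b\le0.35\,\kappa(b).\tag{18}$$

**Step 4: the last step has been reached.** Let $a$ be the smallest index with $\pi_a>0$, and suppose that $a<T$. Define
$$\mathcal B=\{b>a:\ \text{all positions in }(a,b]\text{ have level at most }\ell(b)\}.$$
This set contains $a+1$. By Lemma 1(b), it contains at most three positions of each level.

Let $b\in\mathcal B$. Every element of $S(b)\setminus\{b\}$ has level above $\ell(b)$, so it is at most $a$ and belongs to $S(a)$. If $m_b=1$, then (6) gives
$$U_b-U_a\ge2\sum_{b'\in(a,b]}\kappa(b')-\kappa(a+1)\ge\kappa(b),$$
which contradicts (16). Thus $m_b<1$ for every $b\in\mathcal B$. From (13) and (18), we obtain
$$\pi_a\le0.35,\qquad\sigma_b\le\frac{0.014}{(\ell(b)+1)^2}\quad(b\in\mathcal B).$$

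For every $a'>a$, the last position of maximal level in $(a,a']$ belongs to both $\mathcal B$ and $S(a')$. Therefore
$$1=\pi_a+\sum_{a'>a}\pi_{a'}\le\pi_a+\sum_{b\in\mathcal B}\sigma_b\le0.35+0.042\sum_{\ell\ge0}(\ell+1)^{-2}<1,$$
which is a contradiction.

Hence $\pi_T=1$. Since $S(T)=\{T\}$, we have $p_T=25\cdot2^h$ and $p_b=0$ for $b<T$. By (17) and (18), we get $m_T=1$ and $m_b=0$ for $b<T$. By Step 2, this mass lies on $k_T$. ∎

## Appendix F. Proof of Lemma 7

We may assume that the algorithm makes exactly $t_*=\lfloor c_0n2^h\rfloor$ calls. Put
$$Y_i=G_i+\alpha ZKZ^\top,\qquad\alpha=\frac1\nu\sqrt{\frac Dn}.$$
Then $M_i$ is a known multiple of $Y_i+Y_i^\top$.

**What the calls reveal.** Let $P_i(t)$ be the orthogonal projector onto the span of all blocks $\xi_0,\dots,\xi_h$ of all points sent to component $i$ in calls $1,\dots,t$. On $n$-tuples of matrices, with the Frobenius inner product, define the orthogonal projector
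$$(\mathcal T_tX)_i=X_i-(I-P_i(t))X_i(I-P_i(t)).$$
The first $t$ replies are functions of the queries and of $\mathcal T_tY$. The ranges of the $\mathcal T_t$ are nested, and $\mathcal T_t$ is chosen before reply $t$.

Let $\mathcal F_t$ be generated by the seed, the keys and $\mathcal T_1Y,\dots,\mathcal T_tY$. By induction and rotation invariance, given $\mathcal F_{t-1}$, the tuple $(I-\mathcal T_{t-1})G$ is standard Gaussian on the range of $I-\mathcal T_{t-1}$. In particular, $(\mathcal T_t-\mathcal T_{t-1})G$ is conditionally standard Gaussian on the range of $\mathcal T_t-\mathcal T_{t-1}$.

Define
$$\Pi_t=\frac1n\sum_iP_i(t),\qquad R_b(t)=D\,k_b^\top\Pi_tk_b.$$
Then $0\preceq\Pi_t\preceq I$, and Lemma 2 gives
$$\operatorname{tr}\Pi_t\le q(h+1)t_*/n\le s_h/4.$$
A call changes only one of the projectors $P_i$. Hence $R_b(0)=0$ and
$$0\le R_b(t)-R_b(t-1)\le D/n.\tag{19}$$

**Information about one key.** Fix $b\ge2$, and put $k_{T+1}=0$. The part of $\alpha ZKZ^\top$ that involves $k_b$ is the symmetric matrix
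$$\Theta_b=\alpha\big[k_b(k_{b-1}+k_b+k_{b+1})^\top+(k_{b-1}+k_{b+1})k_b^\top\big].$$
Let $\boldsymbol\Theta_b$ be the $n$-tuple with all entries equal to $\Theta_b$, and put $I_b(t)=\|\mathcal T_t\boldsymbol\Theta_b\|_F^2$.

For every orthogonal projector $P$, we have
$$\|\Theta_b-(I-P)\Theta_b(I-P)\|_F^2\le2\|P\Theta_b\|_F^2\le2\alpha^2\big(3\|Pk_b\|+\|Pk_{b-1}\|+\|Pk_{b+1}\|\big)^2.$$
Applying the Cauchy–Schwarz inequality and summing over the components gives
$$I_b(t)\le\frac{22}{\nu^2}\sum_{|b'-b|\le1}R_{b'}(t).\tag{20}$$

Let $t_b$ be the first $t\le t_*$ with $I_b(t)>s(b)/16$, and let $t_b=\infty$ if there is none. The event $\{t_b=t\}$ belongs to $\mathcal F_{t-1}$. Define
$$E_b=\big\{R_b(\min\{t_b,t_*\})>s(b)\big\}\ \cup\ \big\{t_b=\infty,\ D\langle\hat k,k_b\rangle^2>s(b)\big\}.$$
This event is determined by the seed, the keys and the observations made strictly before call $t_b$.

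Let $\mathbb P_b$ be the law under which the keys have the same distribution, but $\Theta_b$ is subtracted from every $Y_i$. Under $\mathbb P_b$, both $\Pi_{t_*}$ and $\hat k$ are independent of $k_b$. Since $R_b$ is nondecreasing, Lemma 2(b), applied to $\Pi_{t_*}$ and to $\hat k\hat k^\top$, gives
$$\mathbb P_b(E_b)\le4e^{-s(b)/8}.$$

Put $\theta_t=(\mathcal T_t-\mathcal T_{t-1})\boldsymbol\Theta_b$, and let $\gamma_t$ be the Gaussian increments under $\mathbb P_b$. The likelihood ratio $d\mathbb P/d\mathbb P_b$ of the observations before call $t_b$ is
$$\Lambda=\exp\sum_{t<t_b,\ t\le t_*}\Big(\langle\theta_t,\gamma_t\rangle-\tfrac12\|\theta_t\|_F^2\Big).$$
Over this range of $t$, we have $\sum\|\theta_t\|_F^2\le s(b)/16$. Let $\Lambda'$ be the same expression with $2\theta_t$ in place of $\theta_t$. Then $\mathbb E_b\Lambda'=1$ and $\Lambda^2\le e^{s(b)/16}\Lambda'$. Therefore
$$\mathbb P(E_b)=\mathbb E_b[\Lambda\mathbf 1_{E_b}]\le e^{s(b)/32}\,\mathbb P_b(E_b)^{1/2}\le2e^{-s(b)/32}.$$
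By Lemma 2, with probability at least $9/10$ none of $E_2,\dots,E_T$ occurs. We work on this event.

**The keys are found in order.** Suppose that $t_T<\infty$. Put $\tau_1=0$ and $\tau_j=\min_{b\ge j}t_b$ for $2\le j\le T$. These times are finite and nondecreasing.

Fix $j<T$, put $t=\tau_{j+1}$, and choose $b\ge j+1$ with $t_b=t$. For every $b'\ge j+1$ we have $t\le t_{b'}$, so $R_{b'}(t)\le s(b')$. Moreover $R_j(\tau_j)\le s(j)$, so (19) gives
$$R_j(t)\le s(j)+(t-\tau_j)D/n.$$

Neighboring positions satisfy $s(b')\le256s(b)$. Inserting these bounds into (20), we obtain
$$\frac{s(b)}{16}<\frac{22}{10^6}\Big(513\,s(b)+\mathbf 1[b=j+1]\,\frac{(t-\tau_j)D}n\Big).$$
Since $22\cdot513/10^6<1/32$, it follows that $b=j+1$ and
$$\tau_{j+1}-\tau_j>n\,s(j+1)/D.$$

Now sum over $j$, keeping only the $2^h$ positions of level zero. This gives $t_T=\tau_T>c_0n2^h\ge t_*$, which is a contradiction.

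Thus $t_T=\infty$. Since $E_T$ does not occur, $\langle\hat k,k_T\rangle^2\le s(T)/D\le c_0<1/2$. ∎

## Appendix G. Proof of Theorem 8

Part (a) is Lemma 4. For part (b), put
$$\Gamma=\min\Big\{\frac{L\Delta}{\sqrt n\,\epsilon},\ \frac d{q\log^{10}(3nd)}\Big\}.$$
We must prove a lower bound $c(n+n\Gamma)$. Let $C_2$ be a sufficiently large absolute constant.

**Case 1: $\Gamma\ge C_2$.** Let $h\ge1$ be the largest integer with $2^h\le2\Gamma/C_2$, and let $D$ be the smallest integer satisfying (4). Since $2^h\le d$, we have $h+1\le2\log(3nd)$. Hence
$$(h+1)D+2T+1\le Cq\,2^h\log^{10}(3nd)\le d.$$
We fix any remaining coordinates at zero in the polytope, and let the components ignore them.

Set
$$\rho=\frac{C_1\sqrt{n\epsilon}}{r_0L},\qquad\omega=\frac{C_1\sqrt n\,\epsilon}{r_0^2L},\qquad f_i(x)=\omega\,Q_i(x/\rho).$$
Let $g$ be the indicator function of $\rho\mathcal P$, and let $x^0=\rho z^0$. For a good draw, Lemma 5 gives
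$$\|\nabla^2f_i\|\le\frac\omega{\rho^2}\,C_1\sqrt n=L,\qquad F(x^0)-\inf F\le21\cdot2^h\omega\le\Delta.$$
So Assumptions 1–3 hold.

Let $\hat x$ be $\epsilon$-stationary, and let $x$ be as in Definition 3. Since $\omega/\rho=\sqrt\epsilon/r_0$, the point $x/\rho$ satisfies the hypothesis of Lemma 6. Also $\|\hat x-x\|/\rho\le r_0$. Thus the block $\xi_h$ of $\hat x/\rho$ lies within $r_0$ of $2^{h/2}k_T$. Its normalization $\hat k$ satisfies $\langle\hat k,k_T\rangle^2\ge1/2$.

Suppose that an algorithm succeeds with probability at least $2/3$ on every admissible problem. By Lemma 2(a), it yields such a vector $\hat k$ with probability at least $0.6$ over the draw and the seed. By Lemma 7, its budget exceeds
$$c_0n2^h\ge c_0n\Gamma/C_2\ge c(n+n\Gamma).$$

**Case 2: $\Gamma<C_2$.** It suffices to prove a lower bound $n/4$, for which we use the standard hidden-index argument. Take the polytope $[-4\sqrt\epsilon/L,\ 4\sqrt\epsilon/L]^d$ and $x^0=0$. Draw an index $i_*$ and a sign $\varsigma$ independently and uniformly, and set
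$$f_i(x)=\frac L2\|x\|^2-4n\sqrt\epsilon\,\varsigma\,\mathbf 1[i=i_*]\,x_1.$$
The minimizer of $F$ is $4\varsigma\sqrt\epsilon\,\mathbf e_1/L$, and the gap is $8\epsilon/L\le\Delta$. By strong convexity, an $\epsilon$-stationary point lies within $2\sqrt\epsilon/L$ of the minimizer. Its first coordinate therefore has sign $\varsigma$.

Until $i_*$ is queried, the replies do not depend on $\varsigma$. With fewer than $n/4$ calls, the index $i_*$ is queried with probability less than $1/4$. The success probability is then less than $5/8<2/3$. ∎

## Appendix H. Proof of Corollary 9

By the triangle inequality,
$$\operatorname{dist}\big(0,\nabla f(y)+\partial g(y)\big)\le L\|x-y\|+\|\nabla f(x)-\lambda\|+\operatorname{dist}(-\lambda,\partial g(y)).$$
Under (9), the expected square of the left side is at most $3(L^2+2)\epsilon=\epsilon'/3$. By Markov's inequality, $y$ is $\epsilon'$-stationary with probability at least $2/3$. Part (a) now follows from Theorem 8(b).

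For (b), take $n$ identical components. Each iteration can then be simulated by one call of width $q$ to a single function. Apply Theorem 8(b) with $n=1$. ∎
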